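# Additive Conditional Independence Through Pooling: Dimension-Free Bounds for Nonparametric Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nonparametric graphical models for random functions avoid the curse of dimensionality by replacing conditional independence with additive conditional independence (ACI). The price is that a missing edge loses its probabilistic interpretation. In this article, we supply an interpretation that holds in networks of any size. Pool $n$ independent copies of a $p$-variate random function, keeping only the empirical distribution at each node. Suppose the total interaction at each node is bounded. We prove that every conditional mutual information between one pooled node and other pooled nodes is within $K\tau/n$ of a Gaussian information that vanishes exactly under ACI. Here $\tau$ is the Poincaré constant of the distribution, and $K$ depends on neither $p$ nor the node spaces. With no mixing condition, the error is at most $Kp/n$, provided $n\gtrsim p\log n$. The orders $1/n$ and $p/n$ are both attained, and without mixing the interpretation can fail when $p\ge n$. To the same accuracy, the fitted values of the functional additive regression operator carry all the information about a pooled node that the other nodes contain. We also show that the Additive Gaussian distribution, previously proposed as a foundation for ACI, exists only in the Gaussian case.

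**KEYWORDS:** Additive conditional independence; Broken sample; Graphical model; Mutual information; Poincaré inequality; Regression operator.

## 1. Introduction

### 1.1. Motivation and Proposal

Networks whose nodes carry random functions are common in neuroimaging and genomics. Outside the Gaussian family, conditional independence (CI) in such a network is hard to assess, because it involves functions of all the nodes at once. Li, Chun, and Zhao (2014) therefore introduced *additive conditional independence* (ACI), which uses only sums of functions of single nodes. Li and Solea (2018) carried this relation over to random functions. Lee et al. (2023) showed that its graph can be estimated through the *functional additive regression operator* (FARO), even when the number of nodes is exponential in the sample size.

It is less clear what a missing edge in this graph says about the distribution. ACI is determined by the bivariate marginals, and in general it neither implies nor follows from CI. To address this, Lee et al. (2023) introduced the Additive Gaussian distribution, a family on which the two relations were to agree, and they left its infinite-dimensional extension open. However, Proposition 1 below shows that this family contains only Gaussian distributions.

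In this article, we obtain a probabilistic interpretation from aggregation instead. An electrode or a voxel records the contributions of many units, and it does not reveal which unit at one location is connected to which unit at another. To idealize this, let $X^1,\dots,X^n$ be independent copies of $X=(X_1,\dots,X_p)$, and let node $j$ report only its empirical distribution $M_j$. Our main result states that, for any node $i$ and any disjoint sets $B,C$ of other nodes,

$$
\big|\,I(M_i;M_B\mid M_C)-I(Z_i;Z_B\mid Z_C)\,\big|\le \frac{Kd}{n}. \tag{1}
$$

Here $I$ is mutual information, and $Z$ is a Gaussian element whose CI relations are exactly the ACI relations of $X$. The constant $K$ depends only on a bound for the total interaction at a node. One may take $d$ to be the Poincaré constant of $X$. In weakly dependent networks, the right-hand side is then free of $p$. When $n\gtrsim p\log n$, one may instead take $d=p$, with no mixing condition.

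Thus the ACI graph of one unit is, up to an explicit error, the CI graph of the pooled data. No smoothness, sparsity or parametric form is assumed, and interactions of every order are allowed.

### 1.2. Related Work

Three lines of work bear on (1).

The first compares ACI with CI for the same random element. Under a copula Gaussian model and sufficiently rich kernels, ACI implies CI but not conversely (Li and Solea 2018; Lee et al. 2023). For symmetric Ising models, Tao, Li, and Xue (2021) proved equivalence under a linear conditional mean assumption, and gave a five-node example in which the two graphs differ. Loh and Wainwright (2013) recovered CI from an inverse covariance matrix by adding interaction terms. These results restrict the distribution or the graph, or give up additivity.

The second concerns *broken samples*, that is, files whose records are no longer linked (DeGroot, Feder, and Goel 1971). For two files, Bai and Hsing (2005) found the limiting second moment of the likelihood ratio, and Jiao, Wu, and Xu (2025) determined when dependence can be detected. Harchaoui, Liu, and Pal (2020) expanded the conditional expectation of a sample average given two marginal empirical distributions, and found an additive leading term. Theirs is the closest antecedent of our Theorem 1. Work on several files, such as Wang and Hu (2026), studies the recovery of the links when dependence is strong. For fixed $p$ and finite node spaces, the limit in (1) follows from the classical local limit theorem, and it is built from the kernel generalized variance of Bach and Jordan (2002). Our contribution is the finite-sample bound, with its optimal dependence on the pool size and the network size.

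The third is the entropic central limit theorem. Johnson and Barron (2004) and Artstein et al. (2004) derived the rate $1/n$ from a Poincaré inequality, and Courtade, Fathi, and Pananjady (2019) obtained multivariate bounds. Those results concern densities on Euclidean space, whereas an empirical measure is singular with respect to its Gaussian limit. They also bound a global discrepancy, which grows with the dimension. Inequality (1) remains informative when $p\gg n$, where the global approximation fails.

Our proof borrows three ideas. From Johnson and Barron (2004) we take the principle that a Poincaré inequality makes the first-order projection of a function of a sum nearly linear. We count exchangeable Hoeffding components as in Dembo, Kagan, and Shepp (2001). We also exchange single coordinates between independent copies, as in the recombination models of Caputo and Sinclair (2018).

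### 1.3. Organization

Section 2 defines the model and states the assumptions. Section 3 develops the upper bounds and the matching examples. Section 4 discusses their scope. All proofs are in the Supplementary Materials that follow it.

## 2. Model

We first define ACI and FARO in $L^2$. We then examine the Additive Gaussian distribution and introduce the pooled model.

### 2.1. Additive Conditional Independence and the Regression Operator

Let $V=\{1,\dots,p\}$. Let $X_j$ take values in a Polish space $\Omega_j$, such as a separable Hilbert space of functions. Write $P$ for the law of $X$, $P_S$ for the law of $X_S$, and $-S$ for $V\setminus S$. Put $Q_S=\bigotimes_{j\in S}P_j$. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. Functions of $x$ are regarded as elements of $L^2(P)$.

Let $\mathcal A_j$ be the space of centered square-integrable functions of $X_j$. Let $\mathcal A_B$ be the closure of $\sum_{j\in B}\mathcal A_j$, and let $\Pi_B$ be the orthogonal projection onto it.

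**Definition 1.** For disjoint $A,B,C\subseteq V$, we write $X_A\perp\!\!\!\perp_{\rm add}X_B\mid X_C$ if

$$
\langle u-\Pi_Cu,\;v-\Pi_Cv\rangle=0\qquad\text{for all }u\in\mathcal A_A,\ v\in\mathcal A_B .
$$

The FARO of $X_i$ on $X_B$ is the restriction of $\Pi_B$ to $\mathcal A_i$.

These are the $L^2$ forms of Definitions 2 and 3 of Lee et al. (2023), for kernels whose reproducing kernel Hilbert spaces are dense in $L^2$, as those authors recommend. The *ACI graph* joins $i$ and $j$ unless $X_i\perp\!\!\!\perp_{\rm add}X_j\mid X_{-\{i,j\}}$.

### 2.2. The Additive Gaussian Distribution and a Gaussian Counterpart

Suppose each $X_j$ has $m$ coordinates, and collect all of them in $U\in\mathbb R^{mp}$. Let $R_\alpha(U)$ list the monomials of degrees $1,\dots,\alpha$ that involve a single node. Lee et al. (2023) call $U$ Additive Gaussian if its density is proportional to

$$
\exp\Big[-\tfrac12\{R_\alpha(u)-\mu\}^{\mathsf T}\Sigma^{-1}\{R_\alpha(u)-\mu\}\Big],
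\qquad \mu=E R_\alpha(U),\quad \Sigma=\operatorname{var}R_\alpha(U). \tag{2}
$$

**Proposition 1.** If $\alpha\ge2$, no Lebesgue density on $\mathbb R^{mp}$ satisfies (2).

The exponential in (2) is integrable for any $\mu$ and any positive definite $\Sigma$. The obstruction is that $\mu$ and $\Sigma$ cannot also be the resulting moments.

The intended covariance structure can nevertheless be realized on a larger space. Let $\{Z(u):u\in\mathcal A_V\}$ be the centered Gaussian process with $E\{Z(u)Z(v)\}=\langle u,v\rangle$, and let $Z_j$ be its restriction to $\mathcal A_j$. Orthogonal Gaussian residuals are independent, so

$$
I(Z_A;Z_B\mid Z_C)=0\iff X_A\perp\!\!\!\perp_{\rm add}X_B\mid X_C. \tag{3}
$$

By the formula of Gelfand and Yaglom (1959),

$$
I(Z_i;Z_B)=-\tfrac12\log\det(\mathrm{Id}-\Gamma),\qquad \Gamma=\Pi_B\Pi_i\Pi_B, \tag{4}
$$

whenever $\Gamma$ is trace class and has operator norm less than one.

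### 2.3. The Pooled Model

**Definition 2.** Let $X^1,\dots,X^n$ be independent copies of $X$. The *pooled data* are $M=(M_1,\dots,M_p)$, where $M_j=n^{-1}\sum_{r=1}^n\delta_{X_j^r}$.

We picture the sample as an array with $n$ rows and $p$ columns. Pooling forgets the order within each column. Under a bounded continuous characteristic kernel, $M_j$ is equivalent to the sample mean element of node $j$, so the results also apply to these Hilbert-space-valued nodes.

**Assumption 1.** The law $P$ has a density $e^H$ with respect to some product of probability measures, where $H$ is bounded and measurable. For $j\ne l$, let

$$
h_{jl}=\sup\big|H(a,b,y)-H(a',b,y)-H(a,b',y)+H(a',b',y)\big|,
$$

where $a,a'\in\Omega_j$, $b,b'\in\Omega_l$, and $y$ stands for the other coordinates. Then $\sum_{l\ne j}h_{jl}\le\lambda$ for every $j$.

The constant $\lambda$ need not be small. If $H=\sum_SH_S(x_S)$, one may take $\lambda=4\max_j\sum_{S\ni j}(|S|-1)\|H_S\|_\infty$. Examples include Wiener processes coupled through bounded kernel potentials on a graph of bounded degree, as well as dense networks with many weak interactions.

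From now on $n\ge4$, and $K$ denotes a constant that depends only on $\lambda$ and may change from line to line.

**Assumption 2.** The number $d\ge1$ satisfies at least one of the following.

(a) $\operatorname{var}G\le d\sum_{j}E\operatorname{var}(G\mid X_{-j})$ for every $G\in L^2(P)$.

(b) $d=p$ and $n\ge K_0\,p\log n$, where $K_0$ depends only on $\lambda$ and is fixed in Section S4.

The best constant $\tau$ in (a) is the *Poincaré constant*, or the relaxation time of the continuous-time Gibbs sampler. Wu (2006) proved that $\tau\le1/(1-\varrho)$ when Dobrushin's interdependence matrix has spectral radius $\varrho<1$. The entries of that matrix are at most $h_{jl}/4$, so $\lambda<4$ gives $\tau\le4/(4-\lambda)$ for every $p$. Alternative (b) places no further condition on $P$.

## 3. Theory

The argument has three steps. We first bound the differences of a function of the pooled data with respect to one row. We then deduce that the best predictor of a row is almost linear. Finally, we reveal one column entry by entry and sum the information. Section 3.4 shows that the resulting rates are attained.

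### 3.1. Two Key Lemmas

For a configuration $x$ and $G\in L^2(P)$, let $D_j^xG\in\mathcal A_j$ be the function

$$
a\mapsto E\{G(a,X_{-j})\mid X_j=x_j\},
$$

centered under $P_j$. The operator $D_j^x$ depends on $x$ only through $x_j$, and it annihilates constants.

**Lemma 1.** Suppose Assumption 1 holds. Then $\sum_{j}\|D_j^xG\|^2\le K\|G\|^2$ for all $x$ and $G$. In particular, for $u_j\in\mathcal A_j$,

$$
\sum_j\|u_j\|^2\le K\Big\|\sum_ju_j\Big\|^2. \tag{5}
$$

By (5), each element of $\mathcal A_B$ is a unique sum of components. Inequality (5) is also the lower bound on the correlation operator that Lee et al. (2023) impose as their Assumption 3.

Now fix a node $i$, a set $B\subseteq V\setminus\{i\}$ and an integer $0\le k<n$. Let $\mathcal D_k$ be the $\sigma$-field generated by $M_B$ and $\sum_{r\le k}\delta_{X_i^r}$. For a centered $F\in L^2(\mathcal D_k)$, define

$$
g_r(x)=E(F\mid X^r=x),\qquad n_r=\begin{cases}k,&r\le k,\\ n,&r>k.\end{cases}
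$$

Let $\nabla_jG=G-\int G\,P_j(dx_j)$ and $\nabla_S=\prod_{j\in S}\nabla_j$.

**Lemma 2.** Suppose Assumption 1 holds. There are functions $u_S(x_S)$, which do not depend on $r$ and satisfy $u_{\{j\}}\in\mathcal A_j$, such that for every row $r$ and $1\le s\le n/4$,

$$
\sum_{S\subseteq B,\,|S|=s}\|u_S\|^2\le\Big(\frac Kn\Big)^s\|F\|^2,
\qquad
\sum_{S\subseteq B,\,|S|=s}\|\nabla_Sg_r-u_S\|^2\le\frac1{n_r}\Big(\frac Kn\Big)^s\|F\|^2 .
$$

The sums run over all subsets of a given size, yet neither bound involves $p$.

### 3.2. Convergence Rate of the Linear Predictor

Lemma 2 implies that one additive function approximates every $g_r$, apart from a function of $x_i$.

**Proposition 2.** Suppose Assumptions 1 and 2 hold, and let $u=\sum_{j\in B}u_{\{j\}}$. Then, for every row $r$,

$$
E\operatorname{var}(g_r-u\mid X_i)\le\frac{Kd}{n\,n_r}\|F\|^2 .
$$

Let $\mathcal L_k\subseteq L^2(\mathcal D_k)$ be the closed space of linear statistics

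$$
\sum_{r\le n}a(X^r)+\sum_{r\le k}v(X^r),\qquad a\in\mathcal A_B,\ v\in\mathcal A_i .
$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\psi\in L^2(P)$ be centered. Let $\xi=E\{\psi(X^{k+1})\mid\mathcal D_k\}$, and let $\ell$ be the orthogonal projection of $\psi(X^{k+1})$ onto $\mathcal L_k$. Then

$$
\|\xi-\ell\|\le\frac{K\sqrt d}{n}\,\|\psi\| .
$$

The linear predictor $\ell$ is typically of order $n^{-1/2}$. For bounded $d$, all nonlinear functions of the pooled data together contribute only order $n^{-1}$, however many nodes there are.

### 3.3. Conditional Independence and Sufficiency

**Theorem 2.** Suppose Assumptions 1 and 2 hold. Then, for all disjoint $A,B,C\subseteq V$,

$$
\big|\,I(M_A;M_B\mid M_C)-I(Z_A;Z_B\mid Z_C)\,\big|\le\frac{Kd\,\min(|A|,|B|)}{n}.
$$

The bound does not involve the size of the conditioning set or of the larger of $A$ and $B$. To state its consequence for graphs, let $N_i$ be the neighborhood of $i$ in the ACI graph. Let $\rho_{ij}$ be the supremum of the correlations between $u-\Pi_Cu$ and $v-\Pi_Cv$, where $u\in\mathcal A_i$, $v\in\mathcal A_j$ and $C=V\setminus\{i,j\}$.

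**Corollary 1.** Suppose Assumptions 1 and 2 hold. Then, for every $i$ and every $j\in N_i$,

$$
I\big(M_i;M_{V\setminus(N_i\cup\{i\})}\mid M_{N_i}\big)\le\frac{Kd}n,
\qquad
I\big(M_i;M_j\mid M_{-\{i,j\}}\big)\ge\frac{\rho_{ij}^2}2-\frac{Kd}n .
$$

Thus the pooled data satisfy the ordinary local Markov property on the ACI graph, up to $Kd/n$ at each node. No edge with $\rho_{ij}^2\gg d/n$ can be removed without losing this property. The next theorem gives FARO itself a probabilistic meaning.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and let $i\notin B$. Let $\mathcal T$ be the $\sigma$-field generated by the pooled fitted values $n^{-1}\sum_r(\Pi_B\phi)(X^r)$, $\phi\in\mathcal A_i$. Then

$$
I(M_i;M_B\mid\mathcal T)\le\frac{Kd}n .
$$

FARO is defined by least squares, and it need not give even the conditional mean for a single unit. After pooling, its fitted values determine the entire conditional distribution of $M_i$, up to the stated error.

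### 3.4. Optimality of the Rates

**Theorem 4.** There are absolute constants $c,\tau_0>0$ with the following property. For each $p\ge3$ there are two laws on $\{-1,1\}^p$ that satisfy Assumption 1 with $\lambda=32$ and have pairwise independent coordinates, such that for all $n$:

(a) the first has Poincaré constant at most $\tau_0$, and $I(M_1;M_{-1})\ge c/n$;

(b) the second has $I(M_1;M_{-1})\ge c\min(p/n,1)$.

Pairwise independence makes $Z_1,\dots,Z_p$ independent, so these informations equal the errors in Theorem 2. For $\lambda\ge32$, the worst-case error at one node is therefore of exact order $1/n$ when the Poincaré constant is at most $\tau_0$. With no mixing condition, it is of exact order $p/n$ throughout the range $n\ge K_0p\log n$. Part (b) also shows that a dimension-free bound needs some condition beyond Assumption 1.

The example in (a) involves only three dependent nodes. Placing $\lfloor p/3\rfloor$ independent copies side by side leaves its Poincaré constant bounded. The relative entropy of $M$ from the product of its marginals is then at least of order $p/n$, while that of $Z$ is zero. Hence Theorem 2 can hold with a small error at every node even though the total dependence is far from its Gaussian value.

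## 4. Discussion

We have shown that ACI describes the conditional dependence that remains when the links between units are forgotten. This holds for infinite-dimensional nodes and, under a Poincaré inequality, uniformly in the number of nodes. It therefore covers the ultrahigh-dimensional regime for which FARO was designed. A consistent estimator of the ACI graph can be read as an estimator of the CI graph of pooled data, in the sense of Corollary 1.

The results have three limitations. They concern pools of independent units, and do not assert that ACI and CI agree for a single unit. Assumption 1 excludes unbounded interactions, including those between correlated Gaussian processes. Finally, without a mixing condition, the range $n/\log n\lesssim p\ll n$ remains open.

## Supplementary Materials

We first record some consequences of Assumption 1. Let $\nu_j$ be the $j$th base measure. The conditional density of $X_j$ with respect to $\nu_j$ is

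$$
a\mapsto\Big\{\int e^{H(b,x_{-j})-H(a,x_{-j})}\,\nu_j(db)\Big\}^{-1}.
$$

Let $f_j(a\mid x_{-j})$ be the conditional density with respect to $P_j$. By the display, changing $x_l$ multiplies $f_j(a\mid x_{-j})$ by a factor between $e^{-h_{jl}}$ and $e^{h_{jl}}$. Since $\int f_j(a\mid x_{-j})P_{-j}(dx_{-j})=1$, it follows that $e^{-\lambda}\le f_j\le e^\lambda$.

The function $f_j$ is also the density of $P$ with respect to $P_j\otimes P_{-j}$. Marginalizing and iterating gives

$$
e^{-\lambda|S|}P\le Q_S\otimes P_{-S}\le e^{\lambda|S|}P,
\qquad P_S\otimes P_{-S}\le e^{2\lambda|S|}P. \tag{6}
$$

In particular, if $G$ is a centered function of $X_{-i}$ and $v\in\mathcal A_i$, then

$$
\|G+v\|^2\ge e^{-\lambda}\|G\|^2. \tag{7}
$$

### S1. Proof of Proposition 1

Suppose a density $f$ satisfies (2), and write $R=R_\alpha$. Since $R(u)$ includes every coordinate of $u$, the density is bounded by a Gaussian function. We may therefore integrate $\operatorname{div}\{uf(u)\}$ over $\mathbb R^{mp}$, which gives $mp=-E\{U^{\mathsf T}\nabla\log f(U)\}$.

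By Euler's identity, $(u^{\mathsf T}\nabla)R=\Lambda R$, where $\Lambda$ is the diagonal matrix of the degrees of the monomials. Hence

$$
mp=E\{(R-\mu)^{\mathsf T}\Sigma^{-1}\Lambda R\}=\operatorname{tr}(\Sigma^{-1}\Lambda\Sigma)=\operatorname{tr}\Lambda .
$$

The linear monomials alone contribute $mp$ to this trace, so $\alpha=1$. ∎

### S2. Proof of Lemma 1

For $\phi_j\in\mathcal A_j$, put

$$
w_j(y)=\phi_j(y_j)\,\frac{f_j(x_j\mid y_{-j})}{f_j(y_j\mid y_{-j})}.
$$

Then $\langle D_j^xG,\phi_j\rangle=\langle G,w_j\rangle$ and $\|w_j\|^2\le e^{3\lambda}\|\phi_j\|^2$.

Let $j\ne l$. Condition on the coordinates outside $\{j,l\}$ and suppress them in the notation. The conditional density of $(X_j,X_l)$ with respect to $P_j\otimes P_l$ is $f_j(a\mid b)\bar f_l(b)$, where $\bar f_l(b)$ is an average of $f_l(b\mid a')$ over $a'$. The conditional mean of $w_jw_l$ is therefore

$$
\iint\phi_j(a)\phi_l(b)\left\{f_j(x_j\mid b)\,f_l(x_l\mid a)\,\frac{\bar f_l(b)}{f_l(b\mid a)}\right\}P_j(da)P_l(db).
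$$

The expression in braces is within a factor $e^{\pm3h_{jl}}$ of the constant $f_j(x_j\mid x_l)f_l(x_l\mid x_j)\le e^{2\lambda}$. A constant contributes nothing to the integral, because $\phi_j$ is centered. Thus

$$
|\langle w_j,w_l\rangle|\le Kh_{jl}\|\phi_j\|\|\phi_l\|.
$$

The matrix $(h_{jl})$ is symmetric with row sums at most $\lambda$, so $\|\sum_jw_j\|^2\le K\sum_j\|\phi_j\|^2$. Taking $\phi_j=D_j^xG$ and applying the Cauchy–Schwarz inequality proves the first assertion. Inequality (5) follows because $D_j^x\sum_lu_l=u_j$. ∎

### S3. Proof of Lemma 2

Normalize so that $\|F\|=1$. Write $F=\sum_{T\subseteq\{1,\dots,n\}}F_T$ for the Hoeffding decomposition over the independent rows (Efron and Stein 1981). The component $F_T$ depends only on the rows in $T$ and is centered in each of them, and $\sum_T\|F_T\|^2=1$.

The function $F$ is invariant under permutations of rows within $\{1,\dots,k\}$ and within $\{k+1,\dots,n\}$. Let $\mathcal R$ be the larger of these two classes, of size $m\ge n/2$. For $T\subseteq\mathcal R$ of a given size, the components $F_T$ share one symmetric kernel.

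Fix $r$ and $1\le s\le n/4$, so that $s+1\le m$. Fix $T=\{t_1,\dots,t_s\}\subseteq\mathcal R\setminus\{r\}$.

*Step 1: sizes of the components.* We claim that

$$
\|F_T\|^2\le s!\,(K/n)^s,\qquad \|F_{T\cup\{r\}}\|^2\le s!\,(K/n)^s/n_r. \tag{8}
$$

Since $m-s\ge n/4$,

$$
\binom ms^{-1}\le s!\,(4/n)^s,\qquad\binom m{s+1}^{-1}\le s!\,(32/n)^s/n .
$$

The first bound in (8) holds because $\binom ms$ components have the same norm as $F_T$. For the second, there are three cases.

- If $r\in\mathcal R$, then $\binom m{s+1}$ components have the same norm as $F_{T\cup\{r\}}$.
- If $r\notin\mathcal R$ and $r\le k$, then $k\binom ms$ components have that norm.
- If $r\notin\mathcal R$ and $r>k$, we compare row $r$ with a row $t\in\mathcal R\setminus T$, as follows.

Let $\sigma$ exchange $X^r_{-i}$ and $X^t_{-i}$. This leaves $F$ invariant. It therefore leaves invariant

$$
F_T+F_{T\cup\{r\}}+F_{T\cup\{t\}}+F_{T\cup\{r,t\}},
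$$

which is obtained from $F$ by integrating and centering in rows other than $r$ and $t$. Putting $W=F_{T\cup\{t\}}+F_{T\cup\{r,t\}}$, we get

$$
F_{T\cup\{r\}}-F_{T\cup\{r\}}\circ\sigma=W\circ\sigma-W .
$$

The component $F_{T\cup\{r\}}$ does not depend on $X_i^r$ and is centered in row $r$. The left-hand side therefore has squared norm $2\|F_{T\cup\{r\}}\|^2$. By (6), $\|W\circ\sigma\|^2\le e^{4\lambda}\|W\|^2$. Counting subsets of $\mathcal R$ of size $s+1$ gives $\|W\|^2\le\binom m{s+1}^{-1}$. This proves (8).

*Step 2: moving differences to other rows.* Let $S=\{j_1,\dots,j_s\}\subseteq B$, and put

$$
G(x;y^1,\dots,y^s)=E(F\mid X^r=x,\,X^{t_1}=y^1,\dots,X^{t_s}=y^s).
$$

Then $g_r(a_S,x_{-S})$ is the integral of $G\{(a_S,x_{-S});y^1,\dots,y^s\}$ over independent $y^q\sim P$.

Generate $y^q$ by first drawing its $j_q$th coordinate from $P_{j_q}$, and call this coordinate $x_{j_q}$. Then draw its remaining coordinates conditionally on $x_{j_q}$. Exchanging $a_{j_q}$ in row $r$ with $x_{j_q}$ in row $t_q$ does not change $M_B$, so it does not change $G$. Make all $s$ exchanges and center in each $a_{j_q}$. This gives

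$$
\nabla_Sg_r(a_S,x_{-S})=\int\big[(D^x_{j_1}\otimes\dots\otimes D^x_{j_s})\,G(x;\cdot)\big](a_S)\;Q_S(dx_S). \tag{9}
$$

By (6), all the measures involved have the same null sets.

Each $D_j^x$ annihilates constants, so $G$ may be replaced in (9) by $F_T+F_{T\cup\{r\}}$. Define $u_S$ to be the contribution of $F_T$. It is a function of $a_S$ alone, centered in each coordinate. It depends on neither $r$, nor $T$, nor the ordering of $S$.

By Jensen's inequality and (6),

$$
\|\nabla_Sg_r-u_S\|^2\le e^{2\lambda s}\int\big\|(D^x_{j_1}\otimes\dots\otimes D^x_{j_s})F_{T\cup\{r\}}(x;\cdot)\big\|_{L^2(Q_S)}^2\,P(dx).
$$

Sum this over ordered tuples of distinct indices in $B$, so that each $S$ occurs $s!$ times. By Lemma 1, the $s$th tensor power of the operator $(D_j^x)_{j\in V}$ has squared norm at most $K^s$. Hence

$$
s!\sum_{|S|=s}\|\nabla_Sg_r-u_S\|^2\le K^s\|F_{T\cup\{r\}}\|^2 .
$$

The same argument gives $s!\sum_{|S|=s}\|u_S\|^2\le K^s\|F_T\|^2$. Now apply (8). ∎

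### S4. Proof of Proposition 2

Let $\|F\|=1$ and $G=g_r-u$. The function $G$ depends only on $x_i$ and $x_B$. Put $e_S=\nabla_Sg_r-u_S$. Then $\nabla_SG=e_S$ if $|S|=1$, and $\nabla_SG=u_S+e_S$ if $|S|\ge2$.

*Under Assumption 2(a).* Apply the Poincaré inequality to $G(z,X_{-i})$ for each fixed $z\in\Omega_i$. Since $G-\nabla_jG$ does not depend on $x_j$, two uses of (6) give

$$
E\operatorname{var}(G\mid X_i)\le e^\lambda\int\operatorname{var}G(z,X_{-i})\,P_i(dz)\le e^{2\lambda}d\sum_{j\in B}\|\nabla_jG\|^2 .
$$

Lemma 2 with $s=1$ completes this case.

*Under Assumption 2(b).* Take $K_0\ge4$, so that $p\le n/4$ and Lemma 2 covers all nonempty $S\subseteq B$. Let $X'$ be an independent copy of $X$, and define the random polynomial

$$
\gamma(t)=\int G(X_i,y_B)\prod_{j\in B}\big\{(1-t)\delta_{X_j}+t\delta_{X_j'}\big\}(dy_j).
$$

We have $\gamma(0)=G(X)$, while $\gamma(1)$ is a function of $(X_i,X')$. Therefore

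$$
E\operatorname{var}(G\mid X_i)\le\|\gamma(1)-\gamma(0)\|^2. \tag{10}
$$

Differentiation gives

$$
\gamma^{(s)}(t)=s!\sum_{|S|=s}\int\nabla_SG(X_i,y_B)\prod_{j\in S}(\delta_{X_j'}-\delta_{X_j})(dy_j)\prod_{j\in B\setminus S}\big\{(1-t)\delta_{X_j}+t\delta_{X_j'}\big\}(dy_j).
$$

Here $G$ has been replaced by $\nabla_SG$, which is allowed because each $\delta_{X_j'}-\delta_{X_j}$ has total mass zero.

At $t=0$ or $t=1$, each integral is a signed sum of $2^s$ values of $\nabla_SG$. Each argument takes at most $s+1$ coordinates from one of $X,X'$ and the rest from the other. By (6), its law is at most $e^{2\lambda(s+1)}P$. The contribution of $u_S$ is the same at both endpoints, because $u_S$ depends only on $y_S$.

We now apply the Cauchy–Schwarz inequality over the at most $p^s/s!$ sets $S$, followed by Lemma 2. With $\theta=K_1p/n$, where $K_1$ depends only on $\lambda$, this yields for all $s\ge1$

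$$
\|\gamma'(0)\|^2\le\frac\theta{n_r},\qquad
\|\gamma^{(s)}(1)-\gamma^{(s)}(0)\|^2\le\frac{s!\,\theta^s}{n_r},\qquad
\|\gamma^{(s)}(0)\|^2\le s!\,\theta^s. \tag{11}
$$

To exploit the factor $1/n_r$ in the differences, apply the Euler–Maclaurin formula of order $L$ to $\gamma'$ on $[0,1]$. The $s$th Bernoulli polynomial is bounded by $s!$ in absolute value on this interval, so

$$
|\gamma(1)-\gamma(0)|\le|\gamma'(0)|+\sum_{s=1}^L|\gamma^{(s)}(1)-\gamma^{(s)}(0)|+\sup_{0\le t\le1}|\gamma^{(L+1)}(t)|. \tag{12}
$$

Take $L=\lceil\log_2n\rceil$, and choose $K_0$ so large that $(L+1)\theta\le1/4$. For $s\le L$ we then have $s!\,\theta^s\le4^{1-s}\theta$. By (11), the first two terms of (12) have total norm at most $3(\theta/n_r)^{1/2}$.

For the last term, expand the polynomial $\gamma^{(L+1)}$ at zero and use $(L+1+q)!\le2^{L+1+q}(L+1)!\,q!$. Its norm is at most

$$
\sum_{q\ge0}\frac{\{(L+1+q)!\,\theta^{L+1+q}\}^{1/2}}{q!}
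\le\{(L+1)!\,(2\theta)^{L+1}\}^{1/2}\sum_{q\ge0}(2\theta)^{q/2}
\le2\,(2\theta\,2^{-L})^{1/2}.
$$

Since $2^{-L}\le1/n\le1/n_r$, inequalities (10) and (12) give $E\operatorname{var}(G\mid X_i)\le36\,\theta/n_r$. ∎

### S5. Proof of Theorem 1

Apply Proposition 2 to $F=\xi-\ell$, which is centered, $\mathcal D_k$-measurable and orthogonal to $\mathcal L_k$. Write

$$
g_{k+1}=u+e,\qquad g_1=u+v+e',\qquad v=E(g_1-u\mid X_i).
$$

When $k=0$, all terms involving $v$ and $e'$ are omitted.

The function $e$ does not depend on $x_i$, so (7) gives $\|e\|^2\le e^\lambda E\operatorname{var}(e\mid X_i)$. By Proposition 2,

$$
n\|e\|^2+k\|e'\|^2\le\eta^2,\qquad \eta^2=Kd\|F\|^2/n .
$$

Orthogonality of $F$ to $\sum_{r\le n}u(X^r)+\sum_{r\le k}v(X^r)$ reads

$$
k\langle g_1,u+v\rangle+(n-k)\langle g_{k+1},u\rangle=0 .
$$

Let $w^2=k\|u+v\|^2+(n-k)\|u\|^2$. The last display and the Cauchy–Schwarz inequality give $w^2\le w\eta$. By (7), $w^2\ge e^{-\lambda}n\|u\|^2$. Hence

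$$
\|g_{k+1}\|\le\|u\|+\|e\|\le K\eta/\sqrt n\le K\sqrt d\,\|F\|/n .
$$

Finally, $\|F\|^2=\langle F,\psi(X^{k+1})\rangle=\langle g_{k+1},\psi\rangle\le\|g_{k+1}\|\|\psi\|$, which proves the theorem. ∎

### S6. Proofs of Theorem 2, Corollary 1 and Theorem 3

**Proof of Theorem 2.** We first treat $I(M_i;M_B)$ for an arbitrary set $B$ not containing $i$.

*Step 1: the chain rule.* For $z\in\Omega_i$, let $\psi_z(x)=f_i(z\mid x_{-i})-1$. This function is centered and bounded by $e^\lambda$. Let $\xi_{k,z}$ and $\ell_{k,z}$ be the predictors in Theorem 1 for $\psi=\psi_z$.

The conditional density of $X_i^{k+1}$ given $\mathcal D_k$, with respect to $P_i$, is $z\mapsto1+\xi_{k,z}$. By exchangeability of the first $k$ rows, this is also its conditional density given $(X_i^1,\dots,X_i^k,M_B)$. Exchangeability also gives $I(M_i;M_B)=I(X_i^1,\dots,X_i^n;M_B)$. The entries of column $i$ are independent, so the chain rule yields

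$$
I(M_i;M_B)=\sum_{k=0}^{n-1}\int E\,\varphi(\xi_{k,z})\,P_i(dz),\qquad\varphi(y)=(1+y)\log(1+y)-y. \tag{13}
$$

*Step 2: the linear predictor.* For $a\in\mathcal A_B$ we have $\langle a,\psi_z\rangle=E(a\mid X_i=z)=(\Pi_ia)(z)$. The operator in (4) is therefore

$$
\Gamma=\int(\Pi_B\psi_z)\otimes(\Pi_B\psi_z)\,P_i(dz). \tag{14}
$$

In particular, $\operatorname{tr}\Gamma\le K$. Applying (7) to $a-\Pi_ia$ shows that $\Gamma$ has operator norm at most $1-e^{-\lambda}$.

Put $t=k/n$ and write

$$
\ell_{k,z}=\frac1n\Big\{\sum_{r\le n}a(X^r)+\sum_{r\le k}v(X^r)\Big\}.
$$

The normal equations are $a+t\Pi_Bv=\Pi_B\psi_z$ and $t\,\Pi_i(a+v)=0$. They are solved by

$$
a=(\mathrm{Id}-t\Gamma)^{-1}\Pi_B\psi_z,\qquad v=-\Pi_ia. \tag{15}
$$

Since $\|\ell_{k,z}\|^2=\langle a,\psi_z\rangle/n$, equation (14) gives

$$
\int\|\ell_{k,z}\|^2P_i(dz)=\frac1n\operatorname{tr}\{\Gamma(\mathrm{Id}-t\Gamma)^{-1}\}. \tag{16}
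$$

*Step 3: higher moments.* By (15), $\|a\|\le K$, and hence $\|v\|_\infty\le K$. Write $a=\sum_{j\in B}a_j$. By (5), $\sum_j\|a_j\|^2\le K$.

Since $a=\Pi_B(\psi_z-tv)$, we have

$$
a_j=E(\psi_z-tv\mid X_j)-E(a-a_j\mid X_j).
$$

By (6), the last term is bounded by $e^\lambda E|a-a_j|$. Thus $\|a_j\|_\infty\le K$.

Under Assumption 2(a), we apply the Poincaré inequality to $a^2$. The function $a-a_j$ does not depend on $x_j$, so (6) gives

$$
\operatorname{var}(a^2)\le d\sum_jE\{a^2-(a-a_j)^2\}^2
\le d\sum_j\|a_j\|^2\big(8e^\lambda\|a-a_j\|^2+2\|a_j\|_\infty^2\big)\le Kd .
$$

Under Assumption 2(b), we have instead $Ea^4\le\|a\|_\infty^2\|a\|^2\le Kp^2$, with $p=d\le n$.

In both cases, $n\ell_{k,z}$ is a sum of $n$ independent centered variables whose second moments are at most $K$ and whose fourth moments are at most $K\min(d^2,nd)$. By the Cauchy–Schwarz inequality, their third absolute moments are at most $Kd$. Dropping the subscripts, we obtain

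$$
|E\ell^3|+E\ell^4\le Kd/n^2 .
$$

Theorem 1 gives $\|\xi-\ell\|^2\le Kd/n^2$. At each sample point, either $|\xi|\le2|\ell|$ or $|\xi|\le2|\xi-\ell|$. Since $|\xi|\le e^\lambda$, it follows that

$$
E\xi^4\le16E\ell^4+4e^{2\lambda}\|\xi-\ell\|^2\le Kd/n^2 .
$$

Consequently,

$$
|E\xi^3|\le|E\ell^3|+\|\xi-\ell\|\,\|\xi^2+\xi\ell+\ell^2\|\le Kd/n^2 .
$$

*Step 4: summation.* For $y\ge-1$ we have $|\varphi(y)-y^2/2+y^3/6|\le y^4/3$. By orthogonality, $E\xi^2=\|\ell\|^2+\|\xi-\ell\|^2$. Step 3 therefore gives

$$
\big|E\varphi(\xi_{k,z})-\tfrac12\|\ell_{k,z}\|^2\big|\le Kd/n^2,
$$

uniformly in $k$ and $z$.

Let $J(t)=\operatorname{tr}\{\Gamma(\mathrm{Id}-t\Gamma)^{-1}\}$. By (13) and (16), $I(M_i;M_B)$ is within $Kd/n$ of $(2n)^{-1}\sum_{k<n}J(k/n)$. The function $J$ is nonnegative, nondecreasing and bounded by $K$ on $[0,1]$. This Riemann sum is therefore within $K/n$ of

$$
\tfrac12\int_0^1J(t)\,dt=-\tfrac12\log\det(\mathrm{Id}-\Gamma).
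$$

By (4), we have proved

$$
|I(M_i;M_B)-I(Z_i;Z_B)|\le Kd/n. \tag{17}
$$

For general sets, assume by symmetry that $|A|\le|B|$. For $i\in A$, put $C_i=C\cup\{j\in A:j<i\}$. The chain rule gives

$$
I(M_A;M_B\mid M_C)=\sum_{i\in A}\big\{I(M_i;M_{B\cup C_i})-I(M_i;M_{C_i})\big\},
$$

and the same identity holds for $Z$. Apply (17) to each term. ∎

**Proof of Corollary 1.** Let $\phi\in\mathcal A_i$ and $j\notin N_i\cup\{i\}$. By Definition 1, $\Pi_{-i}\phi=\Pi_{-\{i,j\}}\phi$. Components are unique by (5), so the $j$th component of $\Pi_{-i}\phi$ vanishes. Hence $\Pi_{-i}\phi\in\mathcal A_{N_i}$, which means that

$$
X_i\perp\!\!\!\perp_{\rm add}X_{V\setminus(N_i\cup\{i\})}\mid X_{N_i}.
$$

The first bound now follows from (3) and Theorem 2.

For the second, the Gaussian residuals are independent of $Z_{-\{i,j\}}$. Retaining one residual at each of the two nodes and taking the supremum gives

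$$
I(Z_i;Z_j\mid Z_{-\{i,j\}})\ge-\tfrac12\log(1-\rho_{ij}^2)\ge\rho_{ij}^2/2 .
$$

Apply Theorem 2 once more. ∎

**Proof of Theorem 3.** Let $\mathcal M$ be the closure of $\Pi_B\mathcal A_i$. The range of $\Gamma$ lies in $\mathcal M$. By (14) and separability, $\Pi_B\psi_z\in\mathcal M$ for $P_i$-almost every $z$. For such $z$, the function $a$ in (15) also lies in $\mathcal M$. Thus $\ell_{k,z}$ is measurable with respect to $\mathcal T_k=\mathcal T\vee\sigma(X_i^1,\dots,X_i^k)$.

The conditional density of $X_i^{k+1}$ given $\mathcal T_k$ is $1+E(\xi_{k,z}\mid\mathcal T_k)$, which is at least $e^{-\lambda}$. Relative entropy is bounded by the $\chi^2$ divergence, and conditional expectation minimizes squared error. Therefore

$$
I(X_i^{k+1};M_B\mid\mathcal T_k)\le e^\lambda\int\|\xi_{k,z}-\ell_{k,z}\|^2P_i(dz)\le Kd/n^2 .
$$

Summing over $k$ bounds $I(X_i^1,\dots,X_i^n;M_B\mid\mathcal T)$, and hence $I(M_i;M_B\mid\mathcal T)$, by $Kd/n$. ∎

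### S7. Proof of Theorem 4

Let $\sigma\in\{-1,1\}^q$ follow the Curie–Weiss law proportional to $\exp(q\bar\sigma^2)$, where $\bar\sigma=q^{-1}\sum_j\sigma_j$. Put $b_q=E\bar\sigma^2>0$. As $q\to\infty$, $|\bar\sigma|$ converges in probability to the positive root of $y=\tanh2y$ (Ellis 1985, sec. IV.4). Hence $\inf_qb_q>0$.

Let $Y$ be a random sign with $E(Y\mid\sigma)=\bar\sigma/2$. Let $U_1,\dots,U_q$ be independent uniform signs, independent of $(\sigma,Y)$, and put $U_j'=U_j\sigma_j$. The nodes are $X_1=Y$, the $2q$ variables $U_j,U_j'$, and $p-2q-1$ further independent uniform signs. Every node is centered and every product of two distinct nodes is centered, so the nodes are pairwise independent.

Up to a constant, the log-density with respect to the uniform measure is

$$
H=q\bar\sigma^2+\log(1+Y\bar\sigma/2),\qquad\sigma_j=U_jU_j' .
$$

The mixed differences of the first term are at most $8$ for a pair $(U_j,U_j')$, and at most $8/q$ for a pair with different indices. They contribute at most $24$ to each row sum. The mixed differences of the second term are at most $4/q$, and contribute at most $8$. Thus Assumption 1 holds with $\lambda=32$.

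Define

$$
S=\sum_rY^r,\qquad W=\frac1q\sum_{j=1}^q\Big(\sum_rU_j^r\Big)\Big(\sum_rU_j'^{\,r}\Big).
$$

These are functions of $M_1$ and $M_{-1}$, respectively. Expanding the product gives

$$
W=\sum_r\bar\sigma^r+\frac1q\sum_j\sum_{r<s}U_j^rU_j^s(\sigma_j^r+\sigma_j^s).
$$

Given all the $\sigma^r$ and $Y^r$, the terms of the last sum are centered and orthogonal. Therefore

$$
E(SW)=nb_q/2,\qquad EW^2=nb_q+n(n-1)/q\le n+n^2/q .
$$

Since $Ee^{tS}\le e^{nt^2/2}$, the variational formula for relative entropy shows that any law with mean $\mu$ has relative entropy at least $\mu^2/(2n)$ from the law of $S$. Applying this to the conditional law of $S$ given $W$, we obtain

$$
I(M_1;M_{-1})\ge I(S;W)\ge\frac{E\{E(S\mid W)^2\}}{2n}\ge\frac{\{E(SW)\}^2}{2n\,EW^2}\ge\frac{b_q^2}8\cdot\frac q{q+n}.
$$

Taking $q=\lfloor(p-1)/2\rfloor$ proves (b).

For (a), take $q=1$. The three dependent nodes then have a fixed, strictly positive law on $\{-1,1\}^3$, whose Poincaré constant is at most some $\tau_0\ge1$. By tensorization of variance, adding independent nodes preserves this bound. ∎

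## References

Artstein, S., Ball, K. M., Barthe, F., and Naor, A. (2004), "On the Rate of Convergence in the Entropic Central Limit Theorem," *Probability Theory and Related Fields*, 129, 381–390.

Bach, F. R., and Jordan, M. I. (2002), "Kernel Independent Component Analysis," *Journal of Machine Learning Research*, 3, 1–48.

Bai, Z., and Hsing, T. (2005), "The Broken Sample Problem," *Probability Theory and Related Fields*, 131, 528–552.

Caputo, P., and Sinclair, A. (2018), "Entropy Production in Nonlinear Recombination Models," *Bernoulli*, 24, 3246–3282.

Courtade, T. A., Fathi, M., and Pananjady, A. (2019), "Existence of Stein Kernels Under a Spectral Gap, and Discrepancy Bounds," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 55, 777–790.

DeGroot, M. H., Feder, P. I., and Goel, P. K. (1971), "Matchmaking," *The Annals of Mathematical Statistics*, 42, 578–593.

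Dembo, A., Kagan, A., and Shepp, L. A. (2001), "Remarks on the Maximum Correlation Coefficient," *Bernoulli*, 7, 343–350.

Efron, B., and Stein, C. (1981), "The Jackknife Estimate of Variance," *The Annals of Statistics*, 9, 586–596.

Ellis, R. S. (1985), *Entropy, Large Deviations, and Statistical Mechanics*, New York: Springer.

Gelfand, I. M., and Yaglom, A. M. (1959), "Calculation of the Amount of Information About a Random Function Contained in Another Such Function," *American Mathematical Society Translations*, Series 2, 12, 199–246.

Harchaoui, Z., Liu, L., and Pal, S. (2020), "Asymptotics of Entropy-Regularized Optimal Transport via Chaos Decomposition," arXiv:2011.08963.

Jiao, S., Wu, Y., and Xu, J. (2025), "The Broken Sample Problem Revisited: Proof of a Conjecture by Bai-Hsing and High-Dimensional Extensions," arXiv:2503.14619.

Johnson, O., and Barron, A. (2004), "Fisher Information Inequalities and the Central Limit Theorem," *Probability Theory and Related Fields*, 129, 391–409.

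Lee, K.-Y., Li, L., Li, B., and Zhao, H. (2023), "Nonparametric Functional Graphical Modeling Through Functional Additive Regression Operator," *Journal of the American Statistical Association*, 118, 1718–1732.

Li, B., Chun, H., and Zhao, H. (2014), "On an Additive Semi-Graphoid Model for Statistical Networks With Application to Pathway Analysis," *Journal of the American Statistical Association*, 109, 1188–1204.

Li, B., and Solea, E. (2018), "A Nonparametric Graphical Model for Functional Data With Application to Brain Networks Based on fMRI," *Journal of the American Statistical Association*, 113, 1637–1655.

Loh, P.-L., and Wainwright, M. J. (2013), "Structure Estimation for Discrete Graphical Models: Generalized Covariance Matrices and Their Inverses," *The Annals of Statistics*, 41, 3022–3049.

Tao, J., Li, B., and Xue, L. (2021), "An Additive Graphical Model for Discrete Data," arXiv:2112.14674.

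Wang, R., and Hu, J. (2026), "Shared Information Governs Multi-View Planted Matching," arXiv:2611.32892.

Wu, L. (2006), "Poincaré and Transportation Inequalities for Gibbs Measures Under the Dobrushin Uniqueness Condition," *The Annals of Probability*, 34, 1960–1989.
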